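# A Barrier Created by the Null: Computational-Statistical Tradeoffs in Testing the Clique Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the graph of a $d$-dimensional Gaussian graphical model has clique number at most three, against the alternative that $s$ specified variables form a clique with edge weights at least $\theta$. The clique is not hidden, yet a computational barrier appears. We assume well-conditioned precision matrices with unit diagonal and nonnegative entries, and $n\gg d^3$ samples. The minimax threshold is then $\theta\sqrt n=s^{-2/5+o(1)}$, while a polynomial-time test succeeds at $s^{-1/3+o(1)}$. Our main theorem shows that the exponent $1/3$ is optimal for low-degree tests, up to degree a small power of $s$, in a Gaussian matrix experiment that is polynomial-time equivalent to the problem. The hard instances are $K_4$-free graphs from finite geometry, whose visible statistics we reproduce with a complete weighted graph. For weights of arbitrary sign, both exponents are halved.

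## 1 Introduction

Combinatorial inference asks whether the graph of a graphical model has a given property [2, 3]. Lu et al. [1] asked when this can be decided efficiently. They proved oracle lower bounds for a dense structure placed at an unknown location in a fixed background graph. One of their examples tests a 3-clique against an $s$-clique, with a null graph consisting of a single triangle.

To conclude that a network has clique number above three, however, one must reject every $K_4$-free graph. We determine the statistical and low-degree exponents of this composite problem. To isolate the role of the null, we reveal the location of the clique. Against a single triangle, summing the estimated weights then succeeds once $\theta\sqrt n\gg1/s$. Against all $K_4$-free graphs, the thresholds for $\theta\sqrt n$ are as follows, up to factors $s^{o(1)}$ and under the assumptions of §2.

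| Edge weights | All tests | Low-degree tests (attained in polynomial time) |
|---|---|---|
| Nonnegative | $s^{-2/5}$ | $s^{-1/3}$ |
| Arbitrary signs | $s^{-1/5}$ | $s^{-1/6}$ |

The two columns reflect two edge densities of the forbidden graph: its 2-density $(6-1)/(4-2)=5/2$ and its average degree $3$.

The main difficulty is the computational lower bound. It needs a $K_4$-free null at a density where an exhaustive test can already expose every such null. We take a distance graph on a sphere over a finite field. Beyond the mean, exactly four of its joint cumulants are large enough to be seen through the noise. We then match all four with a mixture of other distance graphs and a constant weight on every pair.

**Related work.** The results of [1] and later work on planted structures [4, 5, 6] draw their hardness from an unknown location. We know of no earlier determination of a computational exponent for a null defined by a fixed forbidden subgraph.

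We use the low-degree framework [7, 8], the comparison of two planted models in [9], and the idea of quiet planting [10]. Our graphs are relatives of Brown's [11], and the determinant argument excluding $K_4$ is that of [12].

The 2-density is familiar from containers [13, 14] and sparse counting lemmas [15]. A union bound over containers reaches only $s^{-1/5}$ for nonnegative weights, so we prove a multiscale version, using boosting as in [16]. The moment matching in Lemma A.1 follows the approach of [17].

**Notation.** Limits are taken as $s\to\infty$, and $C$ denotes constants. A graph $F$ is identified with its edge set. It has $v$ non-isolated vertices and $e$ edges. We write $P_2$ for the two-edge path, and $\mathcal E$ for the set of pairs in $[s]$.

## 2 Background

In this section we state the testing problem, and then the model of computation.

### 2.1 The Combinatorial Inference Problem

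We observe $n$ independent samples from $N(0,\Theta^{-1})$ in $\mathbb R^d$, where $\Theta_{jj}=1$ and $\|\Theta-I\|_{\rm op}\le1/2$. Throughout, $s\le d$ and $n/d^3\to\infty$. Set $\iota=1$ if the entries of $\Theta$ are required to be nonnegative, as in the examples of [1], and $\iota=2$ otherwise. With $G(\Theta)$ the graph of nonzero entries, the hypotheses are
$$\mathcal C_0=\{\Theta: G(\Theta)\text{ is }K_4\text{-free}\},\qquad \mathcal C_1=\{\Theta:|\Theta_e|\ge\theta\text{ for all }e\in\mathcal E\}.$$
The risk of a test is the sum of its worst-case type I and type II errors.

### 2.2 The Computational Model

In the *matrix experiment* we observe $Y_e=M_e+W_e$ for $e\in\mathcal E$, with independent standard normal $W_e$, and with $M\ge0$ if $\iota=1$. The null says that the support of $M$ is $K_4$-free. The alternative says that $|M_e|\ge\lambda$ for all $e$.

**Lemma 1.** There are constants $a_0,a_1>0$ and two randomized polynomial-time maps, in real arithmetic, with total variation error $o(1)$ uniformly in $\Theta$. The first turns the samples into $Y$ with $M_e=a_0\sqrt n\,\Theta_e$. If $\Theta$ agrees with $I$ outside $[s]^2$, the second turns $Y$ with $M_e=a_1\sqrt n\,\Theta_e$ into the samples.

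*Proof.* See §B.1. □

**Definition 2.** A statistic $f(Y)$ has *degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ entries. It *separates with margin* $K$ if $\mathbb E_Mf<-K\,\mathrm{sd}_Mf$ for every null $M$ and $\mathbb E_Mf>K\,\mathrm{sd}_Mf$ for every alternative $M$.

This is the coordinate degree of [8], and it covers all polynomials of degree $D$.

## 3 Main Results

In this section we give the lower bounds, followed by tests that match them. Fix $\varepsilon>0$.

### 3.1 Lower Bounds

**Theorem 3 (Computational Lower Bound).** There is $\delta=\delta(\varepsilon)>0$ with the following property. If $\lambda^\iota\le s^{-1/3-\varepsilon}$, there are priors $\pi_0,\pi_1$ on the null and the alternative of the matrix experiment, supported on $\max_e|M_e|\le1$, such that
$$|\mathbb E_{\pi_0}f-\mathbb E_{\pi_1}f|\le o(1)\big(\mathbb E_{\pi_0}\mathrm{sd}_Mf+\mathbb E_{\pi_1}\mathrm{sd}_Mf\big)$$
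uniformly over $f$ of degree at most $s^\delta$. In particular, no such $f$ separates with a fixed positive margin.

**Theorem 4 (Information-Theoretic Lower Bound).** If $(\theta\sqrt n)^\iota\le s^{-2/5-\varepsilon}$, the minimax risk tends to $1$.

*Proof.* Both theorems are proved in §A.1. □

### 3.2 Upper Bounds

**Theorem 5.**

(i) If $\lambda^\iota\ge s^{-1/3+\varepsilon}$, a statistic of degree six, computable in time $O(s^4)$, separates with margin tending to infinity. Hence a polynomial-time test has vanishing risk when $(\theta\sqrt n)^\iota\ge s^{-1/3+\varepsilon}$.

(ii) If $(\theta\sqrt n)^\iota\ge s^{-2/5+\varepsilon}$, the minimax risk tends to $0$.

*Proof.* See §A.2. □

Theorem 3 is unconditional for the class in Definition 2. For general polynomial-time tests it is evidence of hardness, as oracle lower bounds are. When $n$ is polynomial in $s$, Lemma 1 shows that any such test beating the exponent $1/3$ would efficiently distinguish $\pi_0$ from $\pi_1$. We leave larger forbidden cliques open.

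## A Proofs of the Main Results

In this section we prove the lower bounds and then the upper bounds. By Lemma 1 we may work in the matrix experiment. We take $\varepsilon<1/10$ and allow it to change by a constant factor.

### A.1 Proofs of Lower Bounds

Both proofs construct a random array $X\in[0,1]^{\mathcal E}$ of edge probabilities. The next lemma converts it into a prior.

**Lemma A.1.** Let $\lambda^\iota\le s^{-2\varepsilon}\eta$, where $\eta\le1/2$. There is a law $\mathfrak a$ on $\{\lambda\le|x|\le1\}$, supported on positive numbers if $\iota=1$, with the following properties. Let $\pi_X$ be the product prior with marginals $(1-X_e)\delta_0+X_e\mathfrak a$, and put $g_f(X)=\mathbb E_{\pi_X}f$. This function is multilinear, of degree at most that of $f$.

(i) $\big(\sum_{F\ne\emptyset}(\partial_Fg_f(X))^2\big)^{1/2}\le\mathbb E_{\pi_X}\mathrm{sd}_Mf$.

(ii) If $X\ge\eta$ entrywise, some prior $\pi'_X$ on alternatives with $\max_e|M_e|\le1$ satisfies $|\mathbb E_{\pi'_X}f-g_f(X)|\le o(1)\,\mathbb E_{\pi'_X}\mathrm{sd}_Mf$, uniformly in $X$ and $f$.

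*Proof.* See §B.2. □

#### A.1.1 Proof of Theorem 3

Call a prime $q$ *suitable* if $q\equiv1\pmod{256!}$. By quadratic reciprocity, all integers of absolute value at most $256$ are then squares in $\mathbb F_q$. Equip $\mathbb F_q^4$ with a symmetric bilinear form of non-square determinant, and let $\Omega=\{x:\langle x,x\rangle=1\}$. Define
$$I_1(x,y)=\mathbb 1\{\langle x,y\rangle=\tfrac14\},\qquad I_2(x,y)=\mathbb 1\{\langle x,y\rangle=\pm\tfrac14\},$$
and let $p_k\sim k/q$ be the mean of $I_k$ on $\Omega^2$.

The graph $I_2$ is $K_4$-free. Indeed, the Gram matrix of a $K_4$ would be the reduction of a positive definite rational matrix with determinant $j/256$, where $1\le j\le256$. Its four vertices would form a basis with square Gram determinant, which is impossible.

For $q^3\ge2s$, draw $x_1,\dots,x_s\in\Omega$ uniformly subject to $x_i\ne\pm x_j$, and set $B^{k,q}_{ij}=I_k(x_i,x_j)/p_k$. Write $\kappa_X(F)$ for the joint cumulant of the entries of an array $X$ indexed by $F$.

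**Lemma A.2.** The entries of $B=B^{k,q}$ have mean $1+o(1)$. Up to factors $1+o(1)$,
$$\kappa_B(P_2)=-\frac1{q^2},\quad\kappa_B(C_3)=\frac3q,\quad\kappa_B(C_4)=\frac1{kq},\quad\kappa_B(K_{2,3})=-\frac2{k^2q}.$$
Every other $F$ with $2\le e\le q/2$ satisfies $|\kappa_B(F)|\le(Ce)^{Ce}q^{\,e-3v/2}$.

*Proof.* See §B.3. □

Let $w=s^{-\varepsilon}$. For suitable primes $q,q_1,q_2,q_3\asymp s^{1/3}$, all at least $(2s)^{1/3}$, define
$$X^0=\frac wqB^{2,q},\qquad X^1_{jl}=\frac wq\Big(\alpha_0+\sum_{i=1}^3\alpha_iB^{1,q_i}_{jl}+\beta(\sigma_j+\sigma_l)\Big).$$
The three arrays in the sum and the uniform signs $\sigma_j$ are independent, so their cumulants add. The sign term has cumulants only on stars with an even number of edges.

Put $\nu_i=q/q_i$. By Lemma A.2, the cumulants of $X^0$ and $X^1$ on $C_3,C_4,K_{2,3}$ agree if a system of three equations holds. The coefficients of that system are asymptotic to those of
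$$\sum_i\nu_i\alpha_i^3=1,\qquad\sum_i\nu_i\alpha_i^4=\tfrac12,\qquad\sum_i\nu_i\alpha_i^6=\tfrac14.$$
These equations have the solution
$$(\alpha_1,\alpha_2,\alpha_3)=\big(\tfrac1{20},\tfrac3{20},\tfrac34\big),\qquad(\nu_i\alpha_i^3)_{i=1}^3=\tfrac1{1596}(60,595,941).$$
The prime number theorem in progressions provides suitable primes whose ratios tend to these $\nu_i$. The Jacobian in $\alpha$ is a nonsingular generalized Vandermonde matrix. So changing each $\alpha_i$ by $o(1)$ makes the three cumulants agree exactly.

Since $\sum_i\nu_i^2\alpha_i^2>1$, a choice $\beta\asymp1/q$ matches the cumulant of $P_2$. A choice $\alpha_0=1/20+o(1)$ matches the mean. Thus $X^0$ has $K_4$-free support, both arrays are at most $1$, and $X^1\ge\eta:=w/(25q)$.

On stars with $e\ge4$ edges, the sign term contributes at most $(Cew)^eq^{-2e}$. Hence, for all $F$ with $e\le q_1/2$, where $q_1$ is the smallest of the four primes,
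$$|\kappa_{X^1}(F)-\kappa_{X^0}(F)|\le(Ce)^{Ce}w^eq^{-3v/2}.\tag{A.1}$$

Work with commuting variables satisfying $z_e^2=0$, and let
$$\phi_i(z)=\mathbb E\prod_e(1+z_eX^i_e)=\exp\sum_F\kappa_{X^i}(F)z^F,\qquad\phi_1/\phi_0=\sum_Fr_Fz^F.$$
The coefficient $r_F$ is a sum, over partitions of $F$, of products of cumulant differences. It therefore also obeys (A.1), with a larger $C$. There are at most $s^v(2e)^{2e}$ graphs with given $v$ and $e$, and $s\le q^3$. For $D=s^\delta$ with $\delta$ small,
$$\sum_{1\le|F|\le D}r_F^2\le\sum_{e\ge1}\big((CD)^Cw^2\big)^e=o(1).$$

A multilinear $g$ satisfies $\mathbb Eg(X^i)=\phi_i(\partial)g(0)$. Therefore
$$\mathbb Eg_f(X^1)-\mathbb Eg_f(X^0)=\sum_{1\le|F|\le D}r_F\,\mathbb E\,\partial_Fg_f(X^0).$$
Take $\pi_0=\mathbb E\pi_{X^0}$ and $\pi_1=\mathbb E\pi'_{X^1}$. Cauchy–Schwarz and Lemma A.1 prove the theorem for $\lambda^\iota\le s^{-1/3-4\varepsilon}$. □

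#### A.1.2 Proof of Theorem 4

Let $p=s^{-2/5-\varepsilon}$, and let $Q_1,\dots,Q_4$ be $K_2,P_2,C_3,K_4$. Let $\mathcal K_i$ be the set of copies of $Q_i$ on $[s]$, let $N_i(G)$ count those contained in $G$, and put $n_i=|\mathcal K_i|p^{|Q_i|}$. Note that $n_4=O(s^{-\varepsilon}n_1)$. Consider the laws
$$\mu_a(G)\propto p^{|G|}e^{-\sum_ia_iN_i(G)},\qquad a_4\ge0,\quad0\le a_i\le2s^{-\varepsilon/2}n_1/n_i\ \ (i\le3).$$
Put $D_eh(G)=h(G\cup e)-h(G)$ and $D_F=\prod_{e\in F}D_e$. Let $\bar D_j$ be the average of $D_F$ over $F\in\mathcal K_j$.

**Lemma A.3.** We have $\mu_a[N_4]\le n_4e^{-a_4}$. There are uniformly bounded continuous functions $c_{ij}(a)$ such that, whenever $|h|\le1$ and $\sum_{F\ne\emptyset}(D_Fh)^2\le1$ pointwise,
$$\mathrm{Cov}_{\mu_a}(N_i,h)=n_i\Big(\sum_{j=1}^3c_{ij}(a)\,\mu_a[\bar D_jh]+O(s^{-2})\Big).$$
For $i\le3$, $c_{ij}$ is the number of copies of $Q_j$ in $Q_i$, plus $o(1)$.

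*Proof.* See §B.4. □

Fix a test $f$ with values in $[0,1]$. Let $h_y(G)=g_f(X)$, where $X=1$ on $G$ and $X=1-e^{-y}$ elsewhere. Lemma A.1(i) shows that $h_y$ meets the conditions of Lemma A.3. Also $\partial_yh_y=\binom s2\bar D_1h_y$.

For $t\in[0,1]$, set $a_4=3t\log s$ and $y=(1-t)y_0$, where $y_0=s^{-\varepsilon}p$. Start from $a_i=s^{-\varepsilon/2}n_1/n_i$ for $i\le3$, and let these parameters solve
$$\sum_{i=1}^4\dot a_in_ic_{ij}(a)+y_0\tbinom s2\mathbb 1\{j=1\}=0,\qquad j=1,2,3.$$
The matrix $(c_{ij})_{i,j\le3}$ is within $o(1)$ of a fixed unitriangular matrix, so $|\dot a_i|n_i=O(s^{-\varepsilon}n_1\log s)$. By Peano's theorem a solution exists on $[0,1]$, and it stays in the allowed region. The path does not depend on $f$.

Along this path the main terms of $\frac d{dt}\mu_a[h_y]$ cancel, leaving $O(p\log s)=o(1)$. At $t=0$ the array $X$ is at least $\eta=1-e^{-y_0}$, so Lemma A.1(ii) gives a prior on the alternative. At $t=1$ we have $X=\mathbb 1_G$, and $G$ is $K_4$-free with probability $1-o(1)$. The two resulting priors give every test the same mean up to $o(1)$, provided $\lambda^\iota\le s^{-2/5-5\varepsilon}$. □

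### A.2 Proofs of Upper Bounds

We may assume $\lambda\le1$. Gaussian splitting turns $Y$ into $J$ independent copies with noise variance $J$. In each copy, replace an entry $y$ by $\mathrm{sign}(y)$ if $\iota=1$, and by $\mathbb 1\{|y|>\sqrt J\}-\mathbb P(|W_e|>1)$ if $\iota=2$.

This gives arrays $Z$ with independent entries in $[-1,1]$ and a common mean $\bar M\in[0,1]^{\mathcal E}$ that has the same support as $M$. Under the alternative, $\bar M\ge\ell:=c(\lambda/\sqrt J)^\iota$ for an absolute constant $c>0$.

#### A.2.1 Proof of Theorem 5(i)

Take $J=1$. Define
$$T(Z)=\sum_{K\in\mathcal K_4}\prod_{e\in K}Z_e,\qquad f=T(Z)-\tfrac1{100}T(Z+\ell),\qquad B=\bar M+\ell.$$
Both terms of $f$ have variance at most $\sum_{F\ne\emptyset}(\partial_FT(B))^2$.

Consider the subgraphs $F$ of copies of $K_4$ with given $v$ and $e$. Since $B\ge\ell$, their derivatives $\partial_FT(B)$ sum to at most $C\ell^{-e}T(B)$. Each derivative is at most a constant times the $B$-weighted number of cliques on $4-v$ vertices. Extending those cliques shows that this number is at most $CT(B)s^{-v}\ell^{\binom{4-v}2-6}$.

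As $e+6-\binom{4-v}2\le3v$ and $s\ell^3\to\infty$, we get $\mathrm{sd}f=o(T(B))$. Under the null, $\mathbb Ef=-T(B)/100$. Under the alternative, $B\le2\bar M$, so $\mathbb Ef\ge(\frac1{64}-\frac1{100})T(B)$. □

#### A.2.2 Proof of Theorem 5(ii)

View arrays as matrices on $[s]^2$, with $Z$ and $\bar M$ zero on the diagonal. Write $\mathrm{av}$ for the average entry. Products of matrices are entrywise.

**Lemma A.4.** For each integer $L\ge1$ there is $\eta>0$ such that the following holds for large $s$. For every $0$–$1$ matrix $\Gamma$ with $\mathrm{av}\,\Gamma\ge0.9$, there are families $\mathcal A_1,\dots,\mathcal A_L$ of $[0,1]$-valued matrices such that:

(i) $\|U\|_F^2(s+\log|\mathcal A_j|)\le s^{16/5+1/L}$ for all $U\in\mathcal A_j$;

(ii) every $g:[s]^2\to[0,s^{2/5}]$ supported on a $K_4$-free graph has $|\mathrm{av}[U(g-\Gamma)]|>\eta$ for some $U\in\bigcup_j\mathcal A_j$.

*Proof.* See §B.5. □

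Let $\tau=\log^{-2}s$ and $T_0=\lceil\log^4s\rceil$. For matrices $a,b\ge0$, $w>0$ and $|U|\le1$, the potential $\Psi(w)=\mathrm{av}[aw-b\log w]$ satisfies
$$\Psi(we^{-\tau U})\le\Psi(w)-\tau\,\mathrm{av}[U(aw-b)]+\tau^2\mathrm{av}[aw].\tag{A.2}$$

Take $J=T_0+1$, $p=s^{-2/5+\varepsilon/2}$ and $L\ge2/\varepsilon$. Start from $w\equiv p$ and repeat the following for at most $T_0$ rounds.

1. Set $\Gamma=\mathbb 1\{w<1\}$, and stop if $\mathrm{av}\,\Gamma<0.9$.
2. Using a fresh copy $Z$, choose $U\in\pm\bigcup_j\mathcal A_j$ to maximize $\mathrm{av}[U\Gamma(wZ/p-1)]$.
3. Replace $w$ by $we^{-\tau U\Gamma}$.

Accept the null if the procedure stops and a last fresh copy satisfies $\mathrm{av}[(1-\Gamma)Z]\le2p\log s$.

By Hoeffding's inequality and Lemma A.4(i), with probability $1-o(1)$ all the averages in step 2 are within $o(1)$ of their conditional means. The final average is within $o(p)$ of its conditional mean.

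Under the null, apply Lemma A.4(ii) to $g=\Gamma w\bar M/p$. It shows that each chosen $U$ has $\mathrm{av}[U\Gamma(w\bar M/p-1)]\ge\eta/2$. Use (A.2) with $a=\bar M/p$ and $b=1$. Initially $\Psi\le1+\log s$, and always $\Psi\ge\mathrm{av}[aw]-1$, because $w\le e^\tau$. By induction, every round lowers $\Psi$ by at least $\tau\eta/4$. The procedure therefore stops within $O(\log^3s)$ rounds, with
$$\mathrm{av}[(1-\Gamma)\bar M]\le\mathrm{av}[w\bar M]\le p(2+\log s),$$
and the test accepts.

Under the alternative, stopping implies $\mathrm{av}[(1-\Gamma)\bar M]\ge\ell/20\gg p\log s$, and the test rejects. □

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

Let $G$ be a GOE matrix and $\Sigma=\Theta^{-1}$. When $n/d^3\to\infty$, the sample covariance is within $o(1)$ in total variation of $\Sigma+n^{-1/2}\Sigma^{1/2}G\Sigma^{1/2}$. This is proved in [18] for $\Sigma=I$, and follows in general by a linear map.

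In either direction, splitting thus gives two independent Gaussian observations of a matrix $B\in\{\Sigma,\Theta\}$, at noise scale $n^{-1/2}$. Known entries can be simulated. Inverting the first observation gives $B^{-1}$, plus a Gaussian term, plus a remainder of Frobenius norm $O_P(d^{3/2}/n)=o_P(n^{-1/2})$.

Now add independent Gaussian noise to reach the covariance required by the target experiment. For small $a_0$ and large $a_1$, the added covariance is at least a constant times $1/n$ in every direction. So the remainder costs $o(1)$ in total variation.

The added covariance depends on $B$, and we compute it from the second observation. Its relative Hilbert–Schmidt error is $O_P(\sqrt d\cdot d/\sqrt n)=o_P(1)$, which again costs $o(1)$. To produce samples, draw them from their conditional law given the sample covariance. □

### B.2 Proof of Lemma A.1

Put $h=s^{-\varepsilon}$, and take the nodes $x_0=\lambda^\iota$ and $x_i=ih/L$ for $1\le i\le L=\lceil4/\varepsilon\rceil$. On polynomials of degree at most $L$, Lagrange interpolation writes $\delta_0$ as a combination of the $\delta_{x_i}$. The coefficient of $\delta_{x_0}$ is $1+O(\lambda^\iota/h)$, and the others are $O(\lambda^\iota/h)$.

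Move the negative terms across and normalize. This gives laws $\mathfrak a,\mathfrak a'$ on the nodes and a number $\eta'=O(\lambda^\iota/h)\le\eta$ such that $(1-\eta')\delta_0+\eta'\mathfrak a$ and $\mathfrak a'$ share their first $L$ moments. If $\iota=2$, replace $x$ by $\pm\sqrt x$ with a uniform sign.

Let $\varphi_m$ be the $N(m,1)$ density. A signed measure $\xi$ of mass zero satisfies
$$\int\frac{(\xi*\varphi_0)^2}{\varphi_m}=\sum_{j\ge1}\frac1{j!}\Big(\int(x-m)^j\,d\xi\Big)^2.$$
Given such measures $\xi_e$ for which this quantity is at most $b^2$ at $m=M_e$, put
$$\Delta_F(M)=\int f\prod_{e\in F}(\xi_e*\varphi_0)\prod_{e\notin F}\varphi_{M_e}.$$
Bessel's inequality gives $\sum_{F\ne\emptyset}b^{-2|F|}\Delta_F(M)^2\le\mathrm{Var}_Mf$.

For (i), take $\xi_e=\mathfrak a-\delta_0$ and $b=1$, and note that $\partial_Fg_f(X)=\mathbb E_{\pi_X}\Delta_F$.

For (ii), each marginal of $\pi_X$ is a mixture of $\mathfrak a$ and $(1-\eta')\delta_0+\eta'\mathfrak a$. Define $\pi'_X$ by replacing the second component with $\mathfrak a'$. The differences $\xi_e$ between the marginals allow $b=O(h^{(L+1)/2})=O(s^{-2})$. Expanding the product gives $g_f(X)-\mathbb E_{\pi'_X}f=\mathbb E_{\pi'_X}\sum_{F\ne\emptyset}\Delta_F$. Cauchy–Schwarz finishes the proof, since $\sum_{F\ne\emptyset}b^{2|F|}=o(1)$. □

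### B.3 Proof of Lemma A.2

Here $\lesssim$ hides a factor $(Ce)^{Ce}$.

**Step 1: Point counts.** Let $\chi$ be the quadratic character. The standard counts for quadratic equations [19, Theorems 6.26 and 6.27] give $|\Omega|=q^3+q$. They also show that each $x\in\Omega$ has inner product $a$ with exactly $n_a=q^2-q\chi(1-a^2)$ points of $\Omega$.

Let $y\ne\pm x$ and $\langle x,y\rangle=a$. Let $N(a;r,r')$ count the $z\in\Omega$ with $\langle x,z\rangle=r$ and $\langle y,z\rangle=r'$. By Witt's theorem it depends only on its arguments. Put $\gamma(a,r,r')=1+2arr'-a^2-r^2-r'^2$. For $a^2\ne1$,
$$N=q+\chi(1-a^2)\ \text{ if }\gamma\ne0,\qquad N=q-(q-1)\chi(1-a^2)\ \text{ if }\gamma=0.$$
For $a=\pm1$, we have $N=q$ if $r'\ne ar$. Otherwise the solutions form at most two lines. In all cases $N\le2q$.

The sphere $\{z\in\Omega:\langle x,z\rangle=\frac14\}$ contains no line. The direction of such a line would be isotropic and orthogonal to $x$ and $z$. The space would then split into a plane of determinant $15/16$ and a hyperbolic plane, making its determinant a square.

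Consequently $N(1;\frac14,\frac14)=0$. Moreover, three such spheres whose centers are distinct up to sign meet in at most two points. For independent centers, the intersection lies on a line. Dependent centers with a common point $z$ would be collinear, and their line would lie in the sphere about $z$.

Regard $A=I_k-p_k$ as a function of the inner product. Then $p_k=k(q^2-q)/(q^3+q)$ and $\sum_aA(a)n_a=0$. For $y\ne\pm x$, the counts above give
$$\sum_zA(\langle x,z\rangle)A(\langle z,y\rangle)=\begin{cases}-kq+O(1)&a\text{ exceptional},\\3k^2+O(1/q)&a=\pm\frac14,\\O(1)&\text{otherwise.}\end{cases}\tag{B.1}$$
There are $2k$ exceptional values: $\{1,-\frac78\}$ for $k=1$, and $\mathcal R=\{\pm1,\pm\frac78\}$ for $k=2$.

**Step 2: Eliminating vertices.** For a kernel $K:\mathbb F_q\to\mathbb R$, let $\|K\|=\sum_a|K(a)|$. Call $K$ *plain* if $K(a)=A(\pm a)$ for a fixed choice of sign, and *small* if $\|K\|\le q^{-1/2}$. A *network* $\Phi$ is a simple graph with a plain or small kernel on each edge. Its value is
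$$[\Phi]=q^{-3v/2}\sum_x\prod_{ij\in\Phi}K_{ij}(\langle x_i,x_j\rangle),$$
where the sum runs over labelings that are distinct up to sign. For $v\le q$, the corresponding expectation is $q^{-3v/2}[\Phi](1+O(v/q^2))$.

Define $K\star K'(a)=q^{-3/2}\sum_{r,r'}K(r)K'(r')N(a;r,r')$. Step 1 gives three estimates:

- $\|K\star K'\|_\infty\le2q^{-1/2}\|K\|\|K'\|$.
- If $K$ is plain, $\|K\star K'\|\le Cq^{-1/2}\|K'\|$. Indeed, for each $r'$, the sum $\sum_rK(r)N(a;r,r')$ is $O(1)$ except at $O(1)$ values of $a$, where it is $O(q)$.
- If $K,K',K''$ are plain, $\|K''\cdot(K\star K')\|\le Cq^{-3/2}$, by (B.1).

To *eliminate* a vertex $z$ of degree one or two, sum freely over $x_z\in\Omega$ and subtract the *merges* $x_z=\pm x_{z'}$. Loops become constants, and parallel kernels multiply. Each term is a network with one vertex fewer, multiplied by $O(q^{-g/2})$. We call $g$ the *gain*. The estimates above give the following gains, with every new kernel made small.

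| Term | Gain |
|---|---|
| Free, $z$ a leaf | $0$; the term vanishes if the edge is plain |
| Free, neighbors of $z$ not adjacent | $1$ if exactly one edge at $z$ is plain, otherwise $0$ |
| Free, $z$ in a triangle | the number of small sides, or $2$ if there are none |
| Merge | $3$ minus the number of products of two plain kernels |

In a connected network, the *bonus* of a term is its gain minus the drop in the cycle rank $e-v+1$. Bonuses are nonnegative. A merge has bonus at least $2$ unless $z,z'$ lie on a triangle or are opposite on a 4-cycle. It has bonus at least $1$ unless they are opposite on a 4-cycle of plain edges, which we call a *fold*.

Next, a network of minimum degree at least three has $|[\Phi]|\lesssim1$. To see this, bound each plain kernel by $\mathbb 1\{a=\pm\frac14\}+2/q$. Bound each small kernel by $q^{-1/2}$ times an average of indicators $\mathbb 1\{a=r\}$. Order the vertices and sum them out in reverse order.

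By Step 1, a vertex with $b$ earlier neighbors costs $O(q^{3-b})$ if $b\le2$. If $b\ge3$, it costs $C^bq$, and only $C^b$ when all its edges are plain. In a random order, $b$ is uniform on $\{0,\dots,\deg\}$. The expected exponent is thus at most $3/2$ at a vertex with only plain edges, and at most $7/4$ at any other vertex. In the latter case, half of a factor $q^{-1/2}$ from an incident small edge pays the excess. Some order therefore costs at most $q^{3v/2}$.

We draw two conclusions.

(a) Suppose a set $R$ of vertices meets every component, and insert a factor $h(x_R)$ with $|h|\le1$. The value is then $\lesssim q^{3|R|/2}$. Indeed, eliminate vertices outside $R$ until all remaining ones have degree at least three. Then apply the ordering bound, charging $O(q^3)$ to each vertex of $R$.

(b) A connected network of cycle rank $\rho$ has $|[\Phi]|\lesssim q^{(3-\rho)_+/2}$. Moreover, $|[\Phi]|\lesssim1$ if every branch of the elimination collects total bonus at least $3-\rho$. Indeed, each branch ends either at minimum degree three or at a single vertex, whose value is $O(q^{3/2})$.

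**Step 3: Connected graphs.** Let $F$ be connected and carry the kernel $A$ on every edge. Let $F_8$ be two 4-cycles sharing one vertex. We claim that
$$|[F]|\lesssim1\quad\text{unless }F\in\{P_2,C_3,C_4,K_{2,3},F_8\}.\tag{B.2}$$
A single edge has value $O(1/q)$. By (b), we may assume $\rho\le2$.

*Graphs with a leaf.* Eliminating the leaf leaves only merges, each of bonus at least $2$. This suffices if $\rho\ge1$. If $F$ is a tree other than $P_2$, a merge of bonus exactly $2$ leaves a tree with another plain leaf, and we repeat.

*Cycles of length at least six.* Eliminate three consecutive vertices. The free terms have bonuses $0,1,1$. A merge has bonus at least $2$ in the first two steps, and at least $1$ in the third.

*The 5-cycle.* Put $T=A\star A$. Eliminate two non-adjacent vertices, and then the vertex between them. Every merge branch collects bonus at least $2$. For the merge of opposite vertices in the second step, this uses the third estimate of Step 2.

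The free branch equals $q^{-3}\sum_{x\ne\pm y}(A\cdot(T\star T))(\langle x,y\rangle)$. Write $N=q+(N-q)$. The constant part of $T\star T$ is $O(q^{-3/2})$, and contributes $o(1)$ because $A$ is centered. The remainder has norm $O(q^{-3/2})$.

Now $T$ is $O(q^{-1/2})$ on $\mathcal R$ and $O(q^{-3/2})$ elsewhere. Direct substitution shows that $\gamma(\pm\frac14,r,r')\ne0$ for $r,r'\in\mathcal R$. So the remainder is $O(q^{-5/2})$ at $\pm\frac14$, and the free branch is $O(q^{-1/2})$.

*Cycle rank two and no leaves.* One bonus is needed, and there are three cases.

- If $F$ has a triangle, eliminate a vertex of degree two on it. Only a fold gives no bonus. A fold leaves a triangle with two small sides, where every elimination gives a bonus.
- If $F$ is triangle-free and has two adjacent vertices of degree two that lie on no 4-cycle, eliminating both gives a bonus.
- Otherwise $F$ is $K_{2,3}$, or $F_8$, or two 4-cycles sharing an edge, or two 4-cycles joined by a path. In the last two cases, eliminate the vertices of degree two on one cycle. A branch with no bonus leaves either a 4-cycle with one small edge or a plain leaf. Eliminating an endpoint of that small edge, or that leaf, gives a bonus.

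This proves (B.2).

For the first four exceptions, the unnormalized sums follow from (B.1):
$$P_2:\ -k^2q^5,\qquad C_3:\ 3k^3q^5,\qquad C_4:\ (2k^3-k^3)q^7,\qquad K_{2,3}:\ -2k^4q^8,\tag{B.3}$$
each up to a factor $1+o(1)$. For $P_2$ the sum comes from merging the ends. For $C_3$ it comes from the middle case of (B.1). For $C_4$ and $K_{2,3}$ it comes from the $2kq^5(1+o(1))$ exceptional pairs, and in $C_4$ the fold subtracts $k^3q^7$. All other terms are of lower order. So $|[C_4]|=O(q)$, and the other three values are $O(q^{1/2})$.

For $F_8$, the sum over a 4-cycle with one label fixed does not depend on that label. Multiply two such sums and sort the terms by further coincidences. Each term with a coincidence has gain at least $2$ and contains a cycle, so it is $O(1)$ by (b). Thus
$$[F_8]=q^{-3/2}[C_4]^2+O(1).\tag{B.4}$$

**Step 4: Several components.** Let $F$ have at least two components, and let $U_i$ be the product of $A$ over the $i$th. We show that
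$$\Big|\mathbb E\prod_i(U_i-\mathbb EU_i)\Big|\lesssim q^{-3v/2}.\tag{B.5}$$
Label the components independently. The true law conditions on having no coincidence up to sign, an event of probability at least $1/2$. Expand its indicator by Möbius inversion over vertex partitions, whose coefficients have absolute sum $v!$. By centering, a term vanishes unless every component takes part in a coincidence.

Split each remaining term by its exact pattern of coincidences and signs, and expand the product. A pattern involving $u$ vertices has probability at most $C^uq^{-3u/2}$. Apply (a) to the glued graph of the retained factors $U_i$, with the coinciding vertices as $R$. Apply it also to each factor $\mathbb EU_i$, with one marked vertex. Together these give $q^{-3(v-u)/2}$, which proves (B.5).

The joint cumulant of the $U_i$ is a combination of products of such centered moments, so it satisfies the same bound.

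**Step 5: Cumulants.** By the Leonov–Shiryaev formula, the joint cumulant of the $U_i$ equals $\sum_{\mathcal P}\prod_{F'\in\mathcal P}\kappa_A(F')$. The sum is over partitions of the edges that link all the components. For connected $F$, the left side is simply the moment.

A partition with $j$ parts has $\sum_{F'}v(F')\ge v+j-1$. Normalize each cumulant by $q^{3v/2}$ and induct on $e$. Normalized cumulants of the parts are $O(q)$ for $C_4$, $O(q^{1/2})$ for $P_2,C_3,K_{2,3}$, and $\lesssim1$ otherwise. A term with $j\ge2$ carries an extra factor at most $q^{-3(j-1)/2}$. It is therefore $\lesssim1$, except when two 4-cycles share exactly one vertex. That term cancels against the moment by (B.4).

Unrolling the induction gives at most $(Ce)^{Ce}$ nested partitions, so the constants keep their form. Hence $q^{3v/2}\kappa_A(F)$ is $\lesssim1$ outside the four special graphs, and equals $[F]+O(1)$ on them. Dividing by $p_k^e$ and using (B.3) proves the lemma. □

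### B.4 Proof of Lemma A.3

Put $b_K=1-e^{-a_i}$ for $K\in\mathcal K_i$. For an edge set $B$ of bounded size, let $\omega_B=\prod_{K\subseteq B}(1-b_K)$. Inserting $B$ into $G$ gives
$$\mu_a[\mathbb 1_{B\subseteq G}h]=p^{|B|}\omega_B\,\mu_a\Big[h(G\cup B)\prod_u(1-b_u\mathbb 1_{B_u\subseteq G})\Big].\tag{B.6}$$
Here $u$ runs over the edges of $B$, with $b_u=1$ and $B_u=\{u\}$. It also runs over the copies $K\not\subseteq B$ that share an edge with $B$, with $b_u=b_K$ and $B_u=K\setminus B$. In particular $\mu_a(B\subseteq G)\le p^{|B|}\omega_B$, which gives the bound on $\mu_a[N_4]$.

For any edge set $H$ of bounded size,
$$\sum_{u:B_u\not\subseteq H}b_up^{|B_u\setminus H|}=O(s^{-\varepsilon/2}).$$
Indeed, the contributions are $O(p)$, $O(a_2sp)$, $O(a_3sp^2+p)$ and $O(s^2p^5+sp^3+p)$. Only boundedly many $u$ have $B_u\subseteq H$.

Let $S_j$ be the sum of $\big(\prod b_u\big)p^{|\bigcup B_u|}$ over sets of $j$ indices. Adding the indices one at a time shows that $S_j=O(s^{-\varepsilon/2})$ for each fixed $j\ge1$. It also shows that $S_j$ is smaller than any given power of $s$ once the constant $j$ is large enough.

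Truncate the product in (B.6) by Bonferroni's inequalities, and apply (B.6) again to each nonconstant term. Every iteration gains a factor $s^{-\varepsilon/2}$. After $\lceil6/\varepsilon\rceil$ iterations, for all $|h|\le1$,
$$\mu_a[\mathbb 1_{B\subseteq G}h]=p^{|B|}\Big(\sum_Ac_B(A)\,\mu_a[h(G\cup A)]+O(s^{-3})\Big).$$
The sets $A$ have bounded size. The coefficients are continuous in $a$, respect relabeling of the vertices, and satisfy $\sum_A|c_B(A)-\omega_B\mathbb 1_{A=B}|=o(1)$.

Subtract $\mu_a[h]$ times the same formula for the constant function $1$. Use $h(G\cup A)-h(G)=\sum_{\emptyset\ne F\subseteq A}D_Fh$, and sum over $B\in\mathcal K_i$. By symmetry, $\mathrm{Cov}(N_i,h)/n_i$ is, up to $O(s^{-3})$, a bounded combination of averages of $\mu_a[D_Fh]$ over isomorphism classes.

A class on at least four vertices has at least a constant times $s^4$ members, so its average is $O(s^{-2})$ by Cauchy–Schwarz. The other classes are $Q_1,Q_2,Q_3$. For $i\le3$ we have $\omega_B=1-o(1)$, which identifies $c_{ij}$. □

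### B.5 Proof of Lemma A.4

Fix $1\le R\le s^{2/5}$, and assign a matrix $g_e$ with entries in $[0,R]$ to each of the six edges on $[4]$. For $\phi:[s]^4\to[0,1]$ supported on injective tuples and for uniform $x$, put
$$T_I\phi(x_I)=\mathbb E\Big[\phi(x)\prod_{e\not\subseteq I}g_e(x_e)\,\Big|\,x_I\Big].$$
Let $\sigma_I=R^{1/2}$ if $|I|=3$, and $\sigma_I=1$ if $|I|\in\{2,4\}$. Call $\phi$ *admissible* if $T_I\phi\le\sigma_I$ for these eleven sets, and call $T_\emptyset\phi$ its *mass*.

A matrix $g\le R$ is *$(\beta,R)$-good* if, with all $g_e=g$, some admissible $\phi$ has mass at least $\beta$. This property persists when $R$ increases. It forces a $K_4$ in the support of $g$. The matrix $\Gamma$ is $(1/3,1)$-good, with $\phi$ the indicator of injectivity.

**Claim.** For each $\beta>0$ there are $\beta',C>0$ with the following property. Every $(\beta,R)$-good $g'$ with $\mathrm{av}\,g'\le2$ has a family $\mathcal T(g')$ of $[0,1]$-valued matrices such that $\log|\mathcal T(g')|\le CsR^{3/2}\log^2s$. Any $g:[s]^2\to[0,R]$ with $\mathrm{av}\,g\le2$ and $\mathrm{av}[U(g'-g)]\le\beta'$ for all $U\in\mathcal T(g')$ is $(\beta',R)$-good.

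*Proof of the claim.* Fix a witness $\phi$ for $g'$, and replace $g'$ by $g$ one edge at a time. Suppose that before the step for edge $e$, the function $\phi$ is admissible with mass at least $b$. Put $K=88/b$. Process the eleven sets $I$ in decreasing size, each time dividing the current function by $\max(1,T_I^{\rm new}\phi/(K\sigma_I))$. Call the result $\psi$. Then $\psi/K$ is admissible for the new weights.

No division occurs when $e\subseteq I$. Otherwise, $T_I^{\rm old}\phi\le\sigma_I$ and Markov's inequality bound the loss of old mass by $T^{\rm new}_\emptyset\phi/K\le\mathrm{av}\,g/K\le2/K$. So $U=T_e\psi$ takes values in $[0,1]$ and has $\mathrm{av}[Ug']\ge3b/4$. If $\mathrm{av}[U(g'-g)]\le b/4$, then $\psi/K$ has new mass at least $b/(2K)$, and we continue with this value of $b$.

It remains to approximate the six matrices $U$, within a small constant in sup norm, by members of a small family that does not depend on $g$.

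For each index in $[4]$, sample $u=\lceil C'R^{5/2}\rceil$ independent uniform vertices. For each edge of $[4]$ and each pair involving a sampled vertex, record an independent variable $R\cdot\mathrm{Bernoulli}(g/R)$. The expected number of nonzero records is $O(us/R)=O(sR^{3/2})$.

Estimate $T_I\phi(x_I)$ by averaging over the sampled vertices, with the records in place of $g$. This estimate is unbiased. Whenever it is needed, $T_J\phi\le K\sigma_J$ already holds for all $J\supsetneq I$. Pairs of terms that share exactly the coordinates in $J\setminus I$ therefore contribute at most
$$u^{-|J\setminus I|}R^{\binom{|J|}2-\binom{|I|}2}K\sigma_J\,T_I\phi=(R^{5/2}/u)^{|J\setminus I|}K\sigma_I\,T_I\phi$$
to the variance. For any fixed $\zeta>0$ and large $C'$, Chebyshev's inequality bounds the error by $\zeta\max(T_I\phi,\sigma_I)$ with probability at least $3/4$.

Take medians over $O(\log s)$ repetitions. Some outcome is then accurate at every step and every $x_I$, and can be described in $O(sR^{3/2}\log^2s)$ bits.

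From this description and $g'$, repeat the construction using the estimates. The estimates are monotone and homogeneous in $\phi$. So each division turns a multiplicative error $e^{\pm t}$ into at most $e^{\pm(2t+2\zeta)}$. There are boundedly many divisions, and each $U$ is recovered within $O(\zeta)$. Let $\mathcal T(g')$ contain all matrices obtainable from such descriptions, clipped to $[0,1]$. Taking $\zeta$ and $\beta'$ small proves the claim. □

Now put $R_j=s^{2j/(5L)}$. We construct families $\mathcal D_j=\mathcal A_1\cup\dots\cup\mathcal A_j$ and constants $\beta_j\in(0,1)$ such that
$$g\le R_j\ \text{ and }\ \max_{U\in\mathcal D_j}|\mathrm{av}[U(g-\Gamma)]|\le\beta_j\quad\Longrightarrow\quad g\text{ is }(\beta_j,R_j)\text{-good}.$$
The claim gives the case $j=1$, with $\mathcal A_1=\mathcal T(\Gamma)\cup\{1\}$.

For the inductive step, apply the claim with $\beta=\beta_j$ and $R=R_{j+1}$, and put $\eta=\beta_{j+1}=\min(\beta',\beta_j)/5$. For a matrix $w>0$, let $H_w=\mathbb 1\{w>R_j\}$ and $w^-=w(1-H_w)$. A *move* replaces $w$ by $we^{-\tau U}$, where $U\in\pm\mathcal D_j$, or $U=H_w$, or $U\in\mathcal T(w^-)$ when that family is defined. Let $\mathcal A_{j+1}$ consist of the matrices $H_w$ for those $w$ with $\mathrm{av}\,w\le2$ that are reachable from $w\equiv1$ in at most $T_0$ moves.

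Suppose $g$ satisfies the hypothesis for $j+1$. Make a move whenever some allowed $U$ has $\mathrm{av}[U(w-g)]>\eta$. In (A.2) take $a=1$ and $b=g$. Then $\Psi(1)=1$ and $\Psi(w)\ge\mathrm{av}\,w/2-2\log(2s)$. So each move lowers $\Psi$ by at least $\tau\eta/2$, and the process stops within $T_0$ moves.

At that point $\mathrm{av}\,w\le2$, so $H_w\in\mathcal A_{j+1}$ and
$$\mathrm{av}[wH_w]\le\mathrm{av}[gH_w]+\eta\le2/R_j+2\eta\le3\eta.$$
Thus $|\mathrm{av}[U(w^--\Gamma)]|\le5\eta$ for all $U\in\mathcal D_j$, and $w^-$ is $(\beta_j,R_j)$-good by induction. The members of $\mathcal T(w^-)$ are therefore allowed moves, so they satisfy $\mathrm{av}[U(w^--g)]\le\eta$. By the claim, $g$ is $(\beta_{j+1},R_{j+1})$-good. The case $j=L$ proves (ii).

Finally, for $U\in\mathcal A_j$ we have $\|U\|_F^2\le2s^2/R_{j-1}$, and $\log|\mathcal A_j|\le sR_j^{3/2}(\log s)^C$. Since $R_j^{1/2}\le s^{1/5}$, this gives (i). □
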